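# Replanning Time and Cooperation Radius of a Two-Robot Swap in Dense Lattice Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) over modified buffered Voronoi cells lets robots replan in parallel without losing feasibility. The deadlock theorem of Chen, Guo and Li for this scheme requires targets separated by more than the safety distance plus twice the width $\epsilon$ of a warning band. It gives no bound on completion time. This paper determines what a narrow band costs. Two adjacent robots must exchange places inside a triangular or face-centered cubic formation of parked robots. In units of the safety distance, the formation has gaps of order $\epsilon$ and radius at least $1/\epsilon$. For small $\epsilon$, every planner obeying the Voronoi constraints needs at least $\epsilon^{-1}\exp(-C\sqrt{\ln(1/\epsilon)})$ steps, whatever its cost function, horizon or communication range. Without these constraints, a bounded number of steps suffices. The same lower bound holds for the distance out to which any collision-free motion must disturb the parked robots. In the plane, a multiscale construction attains both bounds up to the value of $C$. In three dimensions, an $O(1/\epsilon)$ construction matches the exponent.

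## I. Introduction

Splitting the workspace into convex cells is a standard way to distribute multi-robot trajectory generation. Buffered Voronoi cells (BVC) [2] are built from the current positions. Chen, Guo and Li [1] build modified cells (MBVC) from the previous plans and add a warning band of width $\epsilon$. Their algorithm, IMPC-DR, is recursively feasible and needs only local communication. Their deadlock theorem assumes that the targets are in general position and more than $r'_{\min}+2\epsilon$ apart, where $r'_{\min}$ is the buffered safety distance.

The band thus limits how dense a formation that theorem covers. It is natural to ask whether a better cost, a longer horizon or another deadlock rule would allow a narrow band without slowing the team. Dynamic priorities [3], equilibrium analyses [4] and rule-based Lloyd iterations [5] address whether robots make progress, rather than the time that all such planners must spend. For centralized planning, Demaine et al. [6] obtain time proportional to the largest travel distance for well-separated disks. They also show that an extra factor $\Omega(N^{1/4})$ can be necessary for $N$ densely packed disks. That bound does not measure the cost of decoupling, and the task studied here takes constant time centrally.

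The closest results concern the rigidity of packings. Bárány and Dolbilin [7] proved that the triangular packing of touching disks admits no small rearrangement of finitely many disks. Bezdek, Bezdek and Connelly [8] obtained such results in higher dimensions; see also [9]. Donev et al. [10] treat positive gaps by linearizing the constraints, and leave large displacements aside. For our task, counting free volume suggests that robots within distance $\epsilon^{-1/d}$ could make enough room, while linearization suggests distance $1/\epsilon$. In the plane, neither is the true order.

The contributions are as follows. All concern one swap in a lattice formation with gaps of order $\epsilon$ and radius at least $1/\epsilon$, for sufficiently small $\epsilon$.

- In dimensions $d=2,3$, every planner satisfying the MBVC constraints needs at least $\epsilon^{-1}\exp(-C\sqrt{\ln(1/\epsilon)})$ steps. Every collision-free motion, decoupled or not, must move a robot at least this far from the swap (Theorem 4).
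- For $d=2$, both quantities are at most $\epsilon^{-1}\exp(-c\sqrt{\ln(1/\epsilon)})$ (Theorem 2). The subpolynomial factor is therefore real.
- For $d=2,3$, both are $O(1/\epsilon)$. The swap takes $O(1)$ steps if the MBVC constraints are replaced by plain collision avoidance (Theorem 1).

The results are asymptotic and give no numerical prediction at the band widths used in [1]. The upper bounds use precomputed plans that satisfy the constraints of [1]. We do not claim that IMPC-DR finds them.

Section II states the problem. Section III gives the constructions, Section IV proves the lower bounds, and Section V concludes.

## II. Problem Statement

### A. Robot Dynamics and Collision Avoidance

The robots are sampled double integrators in $\mathbb R^d$, $d\in\{2,3\}$, with bounded velocity and acceleration, as in [1]. They start at rest, and time is counted in replanning steps. The unit of length is $r'_{\min}$. A motion is *collision-free* if all distances stay at least $1$.

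At step $t$, robot $x$ plans positions $p_1^x(t),\dots,p_K^x(t)$ ending at zero velocity, where $K\ge2$. It then moves to $p_1^x(t)$. Its predetermined trajectory is
$$\bar p_k^x(t)=p^x_{\min(k+1,K)}(t-1),$$
where every $p_k^x(-1)$ is the initial position. The MBVC constraints are
$$\Big(p_k^x-\frac{\bar p_k^x+\bar p_k^y}{2}\Big)\cdot\frac{\bar p_k^x-\bar p_k^y}{|\bar p_k^x-\bar p_k^y|}\ge\frac12,\qquad y\ne x,\quad 1\le k\le K. \tag{1}$$
The warning band adds a variable in $[0,\epsilon]$ to the right-hand side at $k=K$.

**Definition 1 (MBVC Execution).** An MBVC execution is any sequence of dynamically feasible plans satisfying (1). ∎

The plans may be chosen with full knowledge of the instance. Every run of IMPC-DR is such an execution, under any rule for its repulsive coefficients.

### B. Position Swapping in a Formation

Let $\Lambda$ be the triangular lattice for $d=2$ and the face-centered cubic lattice for $d=3$, with minimum distance $1$. Let $\mathcal A$ be its set of unit vectors, and fix $e\in\mathcal A$. Sites differing by an element of $\mathcal A$ are *neighbors* and form an *edge*. Write $B_m(y)$ for the sites within distance $m$ of $y$, and $B_m=B_m(0)$. For a function $u$ on $\Lambda$, put $D_au(x)=u(x+a)-u(x)$.

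**Definition 2 (Swap Instance).** Let $S=1+3\epsilon$. The robots are indexed by a finite set $X$ with $B_{1/\epsilon}\subseteq X\subset\Lambda$. Robot $x$ starts at a point $g^x$ with $|g^x-Sx|\le\epsilon/4$. Robots $0$ and $e$ have targets $g^e$ and $g^0$. Every other robot starts at its target. ∎

The targets are more than $1+2\epsilon$ apart. For almost every choice of the $g^x$, no three have collinear horizontal projections. Both hypotheses of [1, Theorem 2] then hold.

**Problem 1.** For a swap instance, determine:

- the *replanning time* $T^*$, the least number of steps in which an MBVC execution brings all robots to their targets;
- the *cooperation radius* $R^*$, the infimum of those $R$ for which a continuous collision-free motion does so while moving only robots indexed by $B_R$. ∎

Throughout, $\epsilon$ is sufficiently small. The positive constants $c,C$ do not depend on $\epsilon$, $K$ or the instance. In Section III they may depend on the sampling time and dynamic limits. In Section IV they are absolute.

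## III. Proposed Solution

We design motions of the ideal lattice and convert them into executions. A radial opening gives the bound $O(1/\epsilon)$. In the plane, an amplification step then improves it.

### A. From Lattice Motions to Executions

A *lattice swap* is a motion of labeled points, at speed at most $1$, in which point $x$ starts at $x\in\Lambda$. It exchanges points $0$ and $e$, returns all others, and keeps all distances at least $1-\epsilon/2$. Divide it into stages. A stage has *margin* $\gamma\in(0,1]$ if every point that moves in it stays at distance at least $1+\gamma$ from all other points.

**Lemma 1.** A lattice swap yields a collision-free motion and an MBVC execution that solve the instance and move only robots whose points move. A stage of duration $\ell$ costs at most $C(1+\ell/\epsilon)$ steps, and at most $C(1+\ell/\gamma)$ steps if it has margin $\gamma$.

*Proof.* If point $x$ is at $y^x$, place robot $x$ at $Sy^x+g^x-Sx$. All robot distances are at least
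$$S(1-\epsilon/2)-\epsilon/2\ge1+\epsilon.$$
Points at distance at least $1+\gamma$ give robots at distance at least $1+\gamma$. For a stage without a margin, put $\gamma=\epsilon$.

Sample each stage so that successive waypoints of a robot differ by at most $\min(\gamma/4,c)$. At step $t$, let $p_1$ be waypoint $t$ and let $p_2=\dots=p_K$ be waypoint $t+1$. For small $c$ this plan respects the dynamic limits, and it ends at rest. Every $\bar p_k$ equals waypoint $t$. Hence (1) holds with slack at least $\gamma/4$ for a moving robot and $\epsilon/2$ for a stationary one. In particular, the band variables can be positive.

Finally, robots $0$ and $e$ correct their positions by at most $\epsilon/2$, staying within $\epsilon/4$ of their new lattice positions. This takes $O(1)$ further steps. ∎

### B. Radial Opening

**Theorem 1.** For $d=2,3$, every swap instance has $T^*,R^*\le C/\epsilon$. Without (1), it has a dynamically feasible collision-free solution with $O(1)$ steps.

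*Proof.* Let $o=e/2$. As $s$ runs from $0$ to $1$, move every point $x\notin\{0,e\}$ along
$$x+s\,\big(2-\epsilon|x-o|/2\big)_+\frac{x-o}{|x-o|}.$$
Up to a constant, this map is $(1-\epsilon/2)x$ plus a radial field whose magnitude is nonnegative and nondecreasing in $|x-o|$. Such a field is the gradient of a convex function, hence monotone. Distances between moving points therefore stay at least $1-\epsilon/2$. Their distances to $0$ and $e$ increase, because those two points are nearer to $o$.

At $s=1$, all moved points are at distance at least $2$ from $o$. Choose a unit vector $n\perp e$. Place the two central points at $o\pm z$, and move $z$ linearly through
$$e/2,\quad (e+n)/2,\quad (-e+n)/2,\quad -e/2.$$
Then reverse the opening. This lattice swap has bounded duration and moves only points in $B_{4/\epsilon+1}$, so Lemma 1 gives the first claim.

The robot motion consists of five linear stages and the final correction. Without (1), each can be run from rest to rest in $O(1)$ steps with a common time law. ∎

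### C. Amplification by Buckling

For the rest of this section, $d=2$ and $e=(1,0)$. A displacement field $u:\Lambda\to\mathbb R^2$ is *admissible* if $|a+D_au|\ge1$ on every edge. On a given edge it suffices that
$$a\cdot D_au\ge0. \tag{2}$$
Non-neighboring sites are at least $\sqrt3$ apart. So if $u$ is admissible and $|u|\le0.35$, all points $x+u(x)$ are at mutual distance at least $1$.

Define the *star field* $\sigma$ by $\sigma(0)=0$ and

- $\sigma=a$ on the ray $\{ka:k\ge1\}$, for each $a\in\mathcal A$;
- $\sigma=\frac23(a+b)$ in the open sector between consecutive directions $a,b\in\mathcal A$.

Thus $|\sigma|\le2/\sqrt3$. Write a site as $(\xi,j\sqrt3/2)$, where $j\in\mathbb Z$ is its row. Then
$$e\cdot\sigma=\tfrac12\big(\operatorname{sgn}(\xi-j/2)+\operatorname{sgn}(\xi+j/2)\big)$$
is nondecreasing along rows. By rotational symmetry, $\sigma$ satisfies (2) on every edge.

The field $\lambda\sigma$ opens three cracks through the origin. The next lemma widens them near the origin by driving wedges outward along them. Each row of a wedge absorbs its own advance by buckling into a zigzag.

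**Lemma 2.** Let $0<\lambda\le9/40$ and let $m\ge1$ be an integer. There is a path of admissible fields, made of two linear segments, from $\lambda\sigma$ to a field equal to $\frac43\lambda\sigma$ on $B_m$. Along the path, $|u|\le\frac{8\lambda}{3\sqrt3}<0.35$, and $u=\lambda\sigma$ outside $B_{40m/\lambda}$.

*Proof.* Consider the strip $|j|\le m$ and its two rotations by $\pm60^\circ$. The *core* consists of the sites in at least two strips, and contains $B_m$. The sites in exactly one strip form six *arms*, one for each $a\in\mathcal A$. With the integer coordinate $k=\xi-|j|/2$, the arm of $e$ is $\{|j|\le m,\ k>m\}$.

Let $W=\lceil18/\lambda\rceil$. For $0\le i\le m$, assign to rows $\pm i$ of this arm the *block*
$$k_i\le k\le k_i+W,\qquad k_i=m+3+(m-i)(W+3).$$
Outer rows thus have earlier blocks. Define $\beta$ and $\chi$ on each row as follows.

| | Before the block | In the block | After the block |
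|---|---|---|---|
| $\beta$ | $0$ | alternately $1/3$ and $2/3$ | $1$ if $j\ne0$, and $0$ if $j=0$ |
| $\chi$ | $1$ | linear from $1$ to $0$ | $0$ |

For $0\le s\le\lambda/3$, define on this arm
$$u_s=\big(\lambda+s\chi,\ \pm\lambda\beta/\sqrt3\big),$$
with the plus sign for $j\ge0$. Define $u_s$ on the other arms by rotation. Put $u_s=(\lambda+s)\sigma$ on the core and $u_s=\lambda\sigma$ elsewhere. The path goes linearly from $\lambda\sigma$ to $u_0$, and then to $u_{\lambda/3}$.

The bound on $|u|$ and the final values on $B_m$ are immediate. Changed sites have norm at most $2m+(m+1)(W+3)\le40m/\lambda$. It remains to check the edges for $u_s$.

*Case (a): edges along a row of an arm.* The horizontal component is constant unless both ends lie in the block, so (2) holds. Inside a block,
$$|e+D_eu_s|^2=(1-s/W)^2+\frac{\lambda^2}{27}\ge1-\frac{2\lambda}{3W}+\frac{\lambda^2}{27}\ge1.$$

*Case (b): edges between rows, with $k>m$ and $|j|\le m+1$ at both ends.* Rows $\pm(m+1)$ carry $\lambda\sigma$, so we regard them as being after their blocks. Condition (2) holds if $\sqrt3$ times the increase of the vertical component, from the lower end to the upper end, is at least the absolute change of the horizontal component. Since $s\le\lambda/3$, it suffices that $(\beta,\chi)$ agree at both ends, or that $\beta$ in the outer row exceed $\beta$ in the inner row by at least $1/3$. Between rows $0$ and $-1$, the choice of sign only increases the vertical gap.

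The values of $k$ at the two ends differ by at most $1$. By the spacing of the blocks, one of the following holds.

- The inner end is before its block, with $(\beta,\chi)=(0,1)$. The outer end has the same values or has $\beta\ge1/3$.
- The outer end is after its block, with $(\beta,\chi)=(1,0)$. The inner end has the same values or has $\beta\le2/3$.

In both cases (2) holds.

*Case (c): all other edges.* Cases (a) and (b) cover every edge at an arm site with $k\ge m+3$. Put $\mu=\lambda+s$. On the remaining edges, $u_s$ agrees with the field $\tilde u$ that equals $\mu\sigma$ on the core, $\mu a$ on the arm of $a$, and $\lambda\sigma$ elsewhere. By symmetry it suffices that $e\cdot\tilde u$ be nondecreasing along rows.

For $|j|\le m$, we have $e\cdot\tilde u=\mu\,e\cdot\sigma$. A row with $|j|>m$ crosses the two oblique strips. From left to right, its values occur in the order
$$-\lambda,\quad-\mu/2,\quad0,\quad\mu/2,\quad\lambda.$$
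The value $0$ occurs in the overlap of the two strips or between them. This sequence is increasing because $\mu<2\lambda$.

Thus every $u_s$ is admissible. Moreover, $u_0$ satisfies (2) on all edges, including those in the blocks. Since (2) is linear, the segment from $\lambda\sigma$ to $u_0$ is admissible too. ∎

### D. Exchange at the Junction

Once the cracks are wide enough, they form a junction at which the usual exchange from pebble motion [11] is possible. Put $m_0=2510$.

**Lemma 3.** Let $u$ be admissible, with $|u|\le0.35$ and $u=0.3\sigma$ on $B_{m_0}$. From the positions $x+u(x)$, points $0$ and $e$ can be exchanged, and all others restored, by a collision-free motion of speed at most $1$ and bounded duration. Only points labeled by $B_{m_0}$ move, and they stay within distance $m_0$ of the origin.

*Proof.* The points of ray $a$ lie at $(k+0.3)a$, $k\ge1$. Points of $B_{m_0}$ in the open sectors are at distance at least $\sqrt3/2+0.3/\sqrt3>1.03$ from each of the three lattice lines through the origin.

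Choose two rays $b,b'$ other than $e$. On each, shift the points with even $k\le2500$ sideways by $0.03$. Then advance the points $k=1,\dots,2501$ simultaneously by $1-(k-1)/2500$. Consecutive points stay apart, since
$$(1-1/2500)^2+0.03^2>1.$$
The first points are now at $2.3b$ and $2.3b'$. Make four moves, one at a time, along the rays and through the origin:

1. point $0$ goes to $1.3b$;
2. point $e$ goes to $1.3b'$;
3. point $0$ goes to $1.3e$;
4. point $e$ goes to the origin.

Then restore the two rays.

Points on the same line stay at distance at least $1$. Every moving point stays within $0.03$ of a line, so it avoids the sectors. At most one point at a time is less than $1.3$ along its ray. Every other ray point is at distance at least $1.3\sqrt3/2-0.03>1.09$ from the other two lines, which separates points on different lines. Finally, moving points have norm below $2502$, so they avoid all points labeled outside $B_{m_0}$. ∎

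### E. The Complete Construction

**Theorem 2.** For $d=2$, every swap instance satisfies
$$T^*,\ R^*\le\epsilon^{-1}\exp\big(-c\sqrt{\ln(1/\epsilon)}\big).$$

*Proof.* Put $\lambda_i=0.3(3/4)^i$ and $m_i=\lceil41m_{i-1}/\lambda_i\rceil$ for $i\ge1$. Then $\ln(m_n/\lambda_n)\le Cn^2$. Choose $n=\lfloor c\sqrt{\ln(1/\epsilon)}\rfloor$ with $c$ so small that
$$m/\lambda\le\epsilon^{-1/2},\qquad\text{where } m=m_n,\ \lambda=\lambda_n.$$
In particular, $m/\lambda\le\lambda/\epsilon$.

First define an *inner motion*, starting from the positions $x+\lambda\sigma(x)$. For $i=n,\dots,1$, apply Lemma 2 with parameters $(\lambda_i,m_{i-1})$. Before this application the field equals $\lambda_i\sigma$ on $B_{m_i}$, and the application changes only sites in $B_{m_i-1}$. Admissibility is therefore preserved. At the end the field is $0.3\sigma$ on $B_{m_0}$. Apply Lemma 3, and then undo the amplifications.

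This motion is collision-free and has duration $O(1+\sum_i\lambda_i)=O(1)$. It moves only points labeled by $B_m$, and these stay within distance $m+1$ of the origin.

It remains to reach the starting field by moving finitely many points, and to create a margin. Put $\gamma=\lambda/m$ and $R=16\lambda/\epsilon$, so that $2m\le R/2$. Let $\Pi$ be the projection onto the disk of radius $2m$, and set
$$z=\gamma\Pi+(1+\gamma)\lambda\sigma.$$
Since $\Pi$ is monotone, $z$ satisfies (2). Also $|z|\le4\lambda$. Let $\zeta$ be the radial cutoff that equals $1$ up to radius $R/2$ and decreases linearly to $0$ at radius $R$.

In the first stage, move the points along $x+s\zeta(x)z(x)$, $0\le s\le1$. On every edge,
$$a\cdot D_a(s\zeta z)\ge-8\lambda/R=-\epsilon/2,$$
so neighbors stay at least $1-\epsilon/2$ apart. Other pairs stay at least $\sqrt3-8\lambda>1$ apart. This stage has duration at most $4\lambda$.

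Each point labeled by $B_{2m}$ is now at $(1+\gamma)(x+\lambda\sigma(x))$. In the second stage, run the inner motion dilated by $1+\gamma$. Moving points have norm at most $m+2$, while points labeled outside $B_{2m}$ have norm at least $2m-1$. This stage therefore has margin $\gamma$. The third stage reverses the first.

By Lemma 1, $R^*\le16\lambda/\epsilon$ and
$$T^*\le C(1+\lambda/\epsilon+m/\lambda)\le C\lambda/\epsilon.$$
The choice of $n$ completes the proof. ∎

## IV. Lower-Bound Analyses

This section shows that the amplification above cannot be made substantially more efficient. The first result is static, and uses only the constraints between lattice neighbors.

**Theorem 3.** There are absolute constants $c_0,U_0>0$ with the following property for $d=2,3$. Let $R\ge1$ and $\delta\ge0$. Suppose that $u:\Lambda\to\mathbb R^d$ vanishes outside $B_R$ and satisfies
$$|a+D_au(x)|\ge1-\delta\qquad(x\in\Lambda,\ a\in\mathcal A). \tag{3}$$
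If $U=\max|u|$ satisfies $0<U\le U_0$ and $\delta R\le U^2$, then
$$\ln R\ge c_0\ln^2(1/U).$$

*Proof.* Put $s_a=a\cdot D_au$, $s_a^-=\max(-s_a,0)$ and $|Du|^2=\sum_a|D_au|^2$. Squaring (3) gives
$$s_a^-\le\delta\,\mathbf 1_{B_{R+1}}+\tfrac12|Du|^2. \tag{4}$$
Over any ball of radius $m\ge1$, the first term sums to at most $C\delta Rm^{d-1}\le CU^2m^{d-1}$.

*Step 1: compression is small at every scale.* We claim that
$$\sum_{B_m(y)}s_a^-\le CU^2m^{d-1}\qquad(m\ge1,\ y\in\Lambda,\ a\in\mathcal A). \tag{5}$$
This follows from a cutoff argument of Caccioppoli type. Let $\zeta$ be $1/m$-Lipschitz with values in $[0,1]$, equal to $1$ on $B_m(y)$ and to $0$ outside $B_{2m}(y)$. Put $E=\sum\zeta^2|Du|^2$. We have
$$D_a(\zeta u)=\zeta D_au+u(\cdot+a)D_a\zeta,$$
so Lemma 4(b) of the Appendix, applied to $\zeta u$, gives
$$E\le C\sum_a\sum_x\zeta^2s_a^2+CU^2m^{d-2}.$$
Since $|s_a|\le2U$, we have $s_a^2\le2U(s_a+2s_a^-)$. Summation by parts gives
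$$\sum_x\zeta^2s_a=-\sum_x a\cdot u(x+a)\,D_a(\zeta^2)(x)\le CUm^{d-1}.$$
Together with (4), these bounds yield $E\le CU^2m^{d-1}+CUE$. For small $U_0$ the last term can be absorbed. Thus $E\le CU^2m^{d-1}$, and (4) gives (5).

*Step 2: displacement persists at larger scales.* Let $P_mf(y)$ be the average of $f$ over $B_m(y)$. Define
$$A(m)=\max_yP_m|u|(y),\qquad L=\lfloor U^{-1/4}\rfloor.$$
We claim that, for an absolute constant $C_1\ge2$ and all integers $m\ge1$,
$$A(m)\le C_1\big(A(Lm)+U^{3/2}\big). \tag{6}$$
The essential point is that $C_1$ does not depend on $L$.

Put $M=Lm$, and let $H_af(x)$ be the average of $f(x+ia)$ over $|i|\le M$. Set $e_a(x)=\sum_{|i|\le M}s_a^-(x+ia)$. Telescoping along the row gives, for $1\le j\le M$,
$$a\cdot u(x-ja)-e_a(x)\le a\cdot u(x)\le a\cdot u(x+ja)+e_a(x).$$
Averaging over $j$ yields
$$|a\cdot u|\le3H_a|u|+e_a.$$
In $\sum_{B_m(y)}e_a$, each site of $B_{2M}(y)$ is counted at most $2m+1$ times, and no other site occurs. By (5) and $d\le3$,
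$$P_me_a\le CL^{d-1}U^2\le CU^{3/2}.$$
Let $f=P_m|u|$. The averaging operators commute, so Lemma 4(a) gives, for every proper subspace $V\subset\mathbb R^d$,
$$f\le C\sum_{a\in\mathcal A\setminus V}H_af+CU^{3/2}. \tag{7}$$

Apply (7) with $V=\{0\}$. Inside each term $H_{a_1}f$, apply it again with $V=\operatorname{span}(a_1)$. If $d=3$, repeat with $V=\operatorname{span}(a_1,a_2)$. The result is
$$f\le C\sum P_mH_{a_1}\cdots H_{a_d}|u|+CU^{3/2},$$
where the sum runs over linearly independent tuples from $\mathcal A$.

For such a tuple, $H_{a_1}\cdots H_{a_d}|u|(x)$ is an average over $(2M+1)^d$ distinct sites of $B_{dM}(x)$. That ball is covered by a bounded number of balls $B_M(y)$. The average is therefore at most $CA(M)$, which proves (6).

*Step 3: iteration.* Since $|B_1|\le13$, iterating (6) gives
$$U/13\le A(1)\le C_1^k\big(A(L^k)+2U^{3/2}\big).$$
Take the largest $k$ with $C_1^k\le U^{-1/4}$. For small $U_0$,
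$$A(L^k)\ge U^{5/4}/13-2U^{3/2}\ge U^2.$$
On the other hand, $u$ vanishes outside $B_R$, so $A(L^k)\le CU(R/L^k)^d$. Hence $R\ge cUL^k$. Both $k$ and $\ln L$ are at least $c\ln(1/U)$, and the theorem follows after decreasing $U_0$. ∎

**Remark 1.** Without the quadratic term in (4), summation along rows would give $U\le C\delta R$ at once. This linearized argument predicts $R^*\ge c/\epsilon$, which Theorem 2 disproves. Inequality (6) and Lemma 2 describe the same tradeoff: a constant factor in displacement costs a power of $1/U$ in length scale. ∎

**Theorem 4.** For $d=2,3$, every swap instance satisfies
$$T^*,\ R^*\ge\epsilon^{-1}\exp\big(-C\sqrt{\ln(1/\epsilon)}\big),$$
with an absolute constant $C$.

*Proof.* Put
$$\delta=4\epsilon,\qquad U=\exp\big(-\sqrt{\ln(1/\delta)/c_0}\big),\qquad R=U^2/\delta.$$
For small $\epsilon$, we have $U\le\min(U_0,1/4)$ and $1\le R\le1/\epsilon-1$. Also $\ln R<c_0\ln^2(1/U)$. By Theorem 3, no field supported in $B_R$ and satisfying (3) has maximum norm exactly $U$.

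Consider a continuous motion $q^x$ from the initial positions that fixes all robots outside $B_R$ and keeps lattice neighbors at distance at least $1$. Set $u(x)=(q^x-g^x)/S$, extended by zero outside $X$. Every edge meeting $B_R$ has both ends in $X$, and on it
$$|a+D_au|\ge\frac{1-\epsilon/2}{1+3\epsilon}\ge1-\delta.$$
So (3) holds throughout the motion. By continuity, $\max|u|$ stays below $U$. In particular,
$$\text{no such motion displaces robot }0\text{ by }1/2\text{ or more.} \tag{8}$$
This proves $R^*\ge R$.

Now suppose that an MBVC execution solves the instance in $T\le R$ steps. Trace the final positions backward through the plans by defining
$$y^x_t=p^x_{\min(T-t+1,K)}(t-1),\qquad0\le t\le T.$$
Then $y_0$ is the initial configuration and $y_T$ is the executed configuration at step $T$. Moreover, (1) holds with $y_{t+1}$ as the planned points and $y_t$ as the predetermined points.

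Let $\ell(x)\ge|x|$ be the graph distance from $0$ to $x$ in the lattice. Stop each robot early by setting
$$q_t^x=y^x_{\min(t,(T-\ell(x))_+)}.$$
We show by induction that lattice neighbors $x,x'$ stay at distance at least $1$. Consider the half-space that (1) assigns to $x$, with $q_t^x$ and $q_t^{x'}$ as predetermined points. By the induction hypothesis it contains $q_t^x$.

If $x$ moves at this step, then $t+1\le T-\ell(x)$, and so $t\le T-\ell(x')$. Both robots are then still at their positions in $y_t$, and (1) places $q_{t+1}^x$ in the same half-space. The same argument applies to $x'$. The two half-spaces are at distance $1$, so the pair stays separated at step $t+1$ and along the linear interpolation.

The interpolated motion fixes every robot outside $B_R$ and takes robot $0$ to its target. This contradicts (8), so $T^*>R$. ∎

**Remark 2.** The bound on $T^*$ uses neither the objective function nor the dynamic limits. It covers any rule for the repulsive coefficients in [1], including the priorities of [3], even with unlimited horizon and global information. Of the targets, it uses only that robot $0$ must travel at least $1/2$, so it holds on an open set of initial and target positions. With $X=B_{1/\epsilon}$, the team has $N=\Theta(\epsilon^{-d})$ robots. By Theorems 1 and 4, the constraints (1) then slow a single swap by a factor $N^{1/d-o(1)}$. ∎

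**Remark 3.** The bound on $R^*$ also limits planners that abandon Voronoi cells but keep distance $r'_{\min}$. Suppose that parked robots stay still until reached by a chain of messages from the two active robots, at one hop of range $\varrho$ per step. Speeds are bounded, so the informed region grows by $O(1+\varrho)$ per step. The swap then takes $\Omega(R^*/(1+\varrho))$ steps. Thus the bounded range in [1, Theorem 4] suffices for feasibility, but such a planner cannot finish in time independent of $\epsilon$. ∎

## V. Conclusion

For one swap in a triangular formation with gaps of order $\epsilon$ and radius at least $1/\epsilon$, the optimal MBVC replanning time and the cooperation radius are both
$$\epsilon^{-1}\exp\big(-\Theta(\sqrt{\ln(1/\epsilon)})\big)$$
as $\epsilon\to0$. For face-centered cubic formations, both are $\epsilon^{-1+o(1)}$. No change to the cost, horizon or deadlock rule of [1] can therefore improve the exponent $1$. Whether the subpolynomial saving is also attainable in three dimensions remains open.

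## Appendix: Lemma 4

Part (b) is a discrete Korn inequality, proved by the usual Fourier argument.

**Lemma 4.** There is an absolute constant $C$ such that:

(a) for every proper subspace $V\subset\mathbb R^d$ and every $z\in\mathbb R^d$,
$$|z|\le C\sum_{a\in\mathcal A\setminus V}|a\cdot z|;$$

(b) for every finitely supported $u:\Lambda\to\mathbb R^d$,
$$\sum_{a,x}|D_au|^2\le C\sum_{a,x}(a\cdot D_au)^2.$$

*Proof.* Both lattices are generated by the edge vectors of a regular unit simplex with vertices $v_0,\dots,v_d$, and $\mathcal A=\{v_i-v_j:i\ne j\}$. A subset of $\mathcal A$ spans $\mathbb R^d$ whenever its pairs $\{i,j\}$ form a connected graph on $\{0,\dots,d\}$. There are finitely many such subsets, so the associated norm comparisons have a common constant.

(a) The condition $v_i-v_j\in V$ defines an equivalence relation with at least two classes. The pairs in different classes form a connected graph.

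(b) At frequency $\omega$, put $z_i=e^{\mathrm i\omega\cdot v_i}$. The Fourier multiplier of $D_{v_i-v_j}$ has modulus $|z_i-z_j|$. Let $\Delta=|z_p-z_q|$ be the largest of these moduli. Every $z_i$ is at distance at least $\Delta/2$ from $z_p$ or from $z_q$. Hence the pairs with $|z_i-z_j|\ge\Delta/2$ form a connected graph, and
$$\Delta^2|\hat u|^2\le C\sum_{i\ne j}|z_i-z_j|^2\,|(v_i-v_j)\cdot\hat u|^2.$$
Integration over $\omega$ and Parseval's identity give (b). ∎
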